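# The Granger Horizon: Mixing Times for Mixture Transition Distribution Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture transition distribution (MTD) model for $d$ categorical series with $m$ categories is a Markov chain on $m^d$ states. The estimation theory for its Granger causality graph assumes that this chain mixes quickly. We ask whether the Granger effects themselves determine how quickly it mixes, and show that they do. Let $\tau$ be the first forecast horizon at which the effects on each series sum to at most $1/2$. It is computed from powers of a $dm\times dm$ matrix. We prove that the mixing time lies between $\tau/\lceil\log_2 m\rceil$ and $\tau\lceil72\log(4d)\rceil$. Thus, for fixed $m$, the whole network forgets its initial state as fast as its slowest single series does, up to a factor of order $\log d$. No sparsity, positivity, monotonicity or reversibility is assumed. The factor $\log d$ is necessary for the mixing time and for the pseudo spectral gap, but the eigenvalues obey a dimension-free bound. For the multinomial logistic model, no such comparison holds even with three series.

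## 1. Introduction.

The MTD model [15, 4] describes a categorical series by a convex combination of pairwise transition tables, one for each series that may affect it. Tank, Li, Fox and Shojaie [19] gave the model a convex parameterization and used it to select Granger causality graphs in high dimensions. Their consistency theorem assumes a lower bound on the pseudo spectral gap of the joint chain.

That assumption concerns an $m^d\times m^d$ matrix, which is usually not reversible and whose stationary distribution has no closed form. Forecasts of a single series are much easier to study, since they follow a linear recursion in dimension $dm$. This recursion is well known from the influence model of Asavathiratham et al. [2], which has the same dynamics. However, a network can store information in the dependence between its series after each series has become unpredictable. We ask how long an MTD network can do so.

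Existing bounds rely on a particular mechanism of forgetting. The condition of Dobrushin and Vasershtein [7, 20] gives logarithmic mixing when the one-step effects on each series sum to less than one, for example when all intercepts are large. Noisy voter models are of this type, and precise results are known for them [16, 6, 3]. Monotone chains can be treated by coupling their extreme states. Marcovici and Taati [12] treat lattice models with positive transition probabilities and a product stationary distribution.

An MTD network can also forget because effects transmitted along different paths cancel, and these methods do not capture that in general. Voter models on signed graphs are the basic example. Their ergodicity is studied in [9, 1] and their one-site marginals in [10]. The usual coupling bound for their joint distribution waits for all ancestral lines to coalesce, which takes time at least of order $d$ on a regular graph.

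Our main result is that, for MTD models, Dobrushin's condition may be checked at any forecast horizon. In this form it is necessary as well as sufficient, and it determines the mixing time up to an optimal logarithmic factor. The closest results we know concern a different system, the symmetric exclusion process. Oliveira [13] bounds its mixing time by that of one particle times a logarithm, and Schulman and Sinclair [18] give a single-particle bound for its non-reversible version with reservoirs. We are not aware of an earlier bound of this kind for general MTD, influence or signed voter models.

Section 2 defines the Granger horizon, and Section 3 states the mixing bounds. Section 4 shows that they are sharp and that they fail for the logistic model. Section 5 gives applications. All proofs are in Sections SM1–SM4.

## 2. Categorical Time Series and the Granger Horizon.

### 2.1. The MTD model.

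Let $x_t=(x_{1t},\dots,x_{dt})\in[m]^d$, where $[m]=\{1,\dots,m\}$ and $m\ge2$. As in [19], the series are conditionally independent given $x_{t-1}$, and

$$p(x_{it}=l\mid x_{t-1}=x)=\mathbf z^{i0}_l+\sum_{j=1}^d\mathbf Z^{ij}_{lx_j}.\tag{2.1}$$

The parameters are non-negative, and all columns of $\mathbf Z^{ij}\in\mathbb R^{m\times m}$ have the same sum $\gamma_{ij}$. We absorb the intercept by adding $\mathbf z^{i0}$ to each column of $\mathbf Z^{ii}$, after which $\sum_{j=1}^d\gamma_{ij}=1$. We write $\mathcal P$ for the transition operator, so that $\mathcal Pf(x)=\mathbb E[f(x_1)\mid x_0=x]$.

Let $\mathbf Z$ be the $dm\times dm$ matrix with blocks $\mathbf Z^{ij}$, and let $\mathbf Z^{ij}(h)$ denote the blocks of its $h$th power. The columns of $\mathbf Z^{ij}(h)$ have a common sum $\gamma_{ij}(h)$. Iterating (2.1) gives

$$p(x_{ih}=l\mid x_0=x)=\sum_{j=1}^d\mathbf Z^{ij}(h)_{lx_j}.\tag{2.2}$$

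### 2.2. The Granger horizon.

For an $m\times m$ matrix $\mathbf B$, let $\delta(\mathbf B)=\frac12\max_{u,u'}\|\mathbf B_{:u}-\mathbf B_{:u'}\|_1$. By (2.2), $\delta(\mathbf Z^{ij}(h))$ is the largest total variation change in the $h$-step forecast of series $i$ that can be caused by changing series $j$ alone. It therefore does not depend on the parameterization. For $h=1$ it vanishes exactly when $j$ is Granger non-causal for $i$. For larger $h$ it measures causality at horizon $h$, in the spirit of Dufour and Renault [8].

We define the total effect at horizon $h$, and the *Granger horizon*, by

$$\Delta(h)=\max_i\sum_{j=1}^d\delta\big(\mathbf Z^{ij}(h)\big),\qquad\tau=\min\{h\ge1:\Delta(h)\le1/2\}.$$

Here $\min\emptyset=\infty$.

### 2.3. Marginal and joint mixing.

For $S\subseteq[d]$, let $\mathcal P^t_S(x)$ be the distribution of $(x_{it})_{i\in S}$ given $x_0=x$. Define

$$D_k(t)=\max_{|S|=k}\ \max_{x,x'}\ \|\mathcal P^t_S(x)-\mathcal P^t_S(x')\|_{\rm TV},\qquad\tau_1=\min\{t\ge1:D_1(t)\le1/2\}.$$

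By the Markov property, $D_k(t)$ is non-increasing in $t$. The time $\tau_1$ is the mixing time of the slowest single series, and for fixed $m$ it is equivalent to $\tau$.

**Proposition 2.1.** *In every MTD model, $\Delta$ and $D_1$ are submultiplicative and at most one, and $D_1(h)\le\Delta(h)\le\frac m2D_1(h)$. Consequently,*

$$\tau_1\le\tau\le\lceil\log_2m\rceil\,\tau_1 .$$

In particular, $\Delta$ is non-increasing. A finite $\tau$ can therefore be found by repeated squaring and bisection, using $O(\log 2\tau)$ products of $dm\times dm$ matrices.

We call the chain *ergodic* if it converges to the same distribution $\pi$ from every initial state. Its mixing time is then

$$t_{\rm mix}=\min\Big\{t\ge1:\max_x\|\mathcal P^t_{[d]}(x)-\pi\|_{\rm TV}\le1/4\Big\}.$$

If the chain is also irreducible, let $\rho_j$ be the maximal correlation between $x_0$ and $x_j$ under stationarity. The pseudo spectral gap is $\gamma_{ps}=\max_{j\ge1}(1-\rho_j^2)/j$. It satisfies $\gamma_{ps}\ge1/(2t_{\rm mix})$ [14, Proposition 3.4].

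## 3. Mixing in the MTD Model.

The classical bound of [7, 20] is $D_k(t)\le k\Delta(1)^t$. Its proof uses conditional independence of the series, which is lost after more than one step, so it cannot be applied to $\mathcal P^h$. Our main theorem recovers the bound at every horizon, with a universal constant in the exponent.

**Theorem 3.1.** *For every MTD model, every $h\ge1$, every $k\in[d]$ and every $t\ge0$,*

$$D_k(t)\le k\exp\Big(-\frac{1-\Delta(h)}{36}\Big\lfloor\frac th\Big\rfloor\Big).$$

To see the idea, trace each series back through the parents it selected. If an ancestral line is unlikely to meet another within $h$ steps, its effect is reduced by cancellation, as for a single series. If it is likely to meet another, then the lines often merge. We give the lines random priorities and let a merged line follow the one with higher priority. A line then changes its leader only about $\log k$ times, so cancellation must operate during most of a long time interval.

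**Corollary 3.2.** *An MTD chain is ergodic if and only if $\tau<\infty$. In that case,*

$$\frac{\tau}{\lceil\log_2m\rceil}\le\tau_1\le t_{\rm mix}\le\tau\lceil72\log(4d)\rceil .$$

*If the chain is also irreducible, then $\gamma_{ps}\ge\big(2\tau\lceil72\log(4d)\rceil\big)^{-1}$.*

For the eigenvalues of the joint chain, the dependence on $d$ disappears.

**Theorem 3.3.** *Let $\lambda$ be an eigenvalue of $\mathcal P$, after removing one copy of the eigenvalue $1$. Then, for every $h\ge1$,*

$$|\lambda|^h\le\frac{1+\Delta(h)^2}{2}.$$

*In particular, $1-|\lambda|\ge3/(8\tau)$.*

## 4. Sharpness and Comparison with the mLTD Model.

### 4.1. Sharpness of the bounds.

The bound $t_{\rm mix}\ge\tau_1$ is attained within a factor of two when one series is a Markov chain and the rest are independent noise. The upper bound is attained up to a constant even when every series is exactly uniform after $\tau$ steps.

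**Proposition 4.1.** *For all integers $L\ge2$ and $N\ge5$, there is a binary MTD model with $d=2LN$, $\tau=L+1$, $\Delta(\tau)=0$ and*

$$t_{\rm mix}\ge L\lfloor\log_{16}(N/5)\rfloor .$$

*There are also binary MTD models with $\Delta(\tau)=0$ that have an eigenvalue with $|\lambda|^\tau$ arbitrarily close to $1/2$.*

For large $N\ge L$, this lower bound has order $\tau\log d$. The logarithm is needed for the pseudo spectral gap as well.

**Proposition 4.2.** *For arbitrarily large $d$, there is a binary MTD model with positive transition probabilities, $\tau=1$ and $\gamma_{ps}\le3/\log d$.*

### 4.2. The mLTD model.

The second model studied in [19] is the multinomial logistic transition distribution (mLTD). In it, $p(x_{it}=l\mid x_{t-1}=x)$ is proportional to $\exp(\mathbf z^{i0}_l+\sum_j\mathbf Z^{ij}_{lx_j})$, with unrestricted parameters. The two models have the same criterion for Granger non-causality, but the mLTD model can hide its initial state from every single series for arbitrarily long.

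**Proposition 4.3.** *There are mLTD models with $d=3$, $m=4$ and $D_1(3)=0$ whose mixing times are arbitrarily large.*

Theorem 3.1 thus depends on the mixture structure. It does not follow from conditional independence alone.

## 5. Applications.

### 5.1. Estimation without a pseudo spectral gap.

The averages that arise in MTD estimation involve only a few series at a time. Theorem 3.1 gives them a concentration bound that is free of $d$.

**Proposition 5.1.** *Suppose $\tau<\infty$. Let $f$ be a convex combination of $[0,1]$-valued functions, each depending on at most $k$ series, and let $B=\tau\lceil72\log(2k)\rceil$. For every initial distribution and every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$\Big|\frac1T\sum_{t=0}^{T-1}f(x_t)-\mathbb E_\pi f\Big|\le5\sqrt{\frac{B\log(2/\alpha)}T}.$$

The consistency proof in [19] uses $\gamma_{ps}$ to concentrate a conditional Gram matrix, in inequality (SM3.33) of that paper. Each nonzero entry of the matrix is a time average of (2.1) multiplied by at most two indicators. Proposition 5.1 with $k=3$ and a union bound therefore give that inequality with a constant multiple of $\tau$ in place of $1/\gamma_{ps}$. They also remove the requirement that the initial distribution be close to $\pi$.

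The horizon can be read from a fitted model. For a block matrix, write $\|\mathbf B\|=\max_i\sum_j\delta(\mathbf B^{ij})$.

**Proposition 5.2.** *Suppose $\tau<\infty$, and let $\hat{\mathbf Z}$ be an MTD parameter with $\|\hat{\mathbf Z}-\mathbf Z\|\le1/(16\tau)$. Compute $\hat\Delta$ from $\hat{\mathbf Z}$, and let $\hat\tau=\min\{h\ge1:\hat\Delta(h)\le3/8\}$. Then $\tau\le\hat\tau\le2\tau$.*

Since $\delta(\mathbf B^{ij})\le\sqrt{m/2}\,\|\mathbf B^{ij}\|_F$, it suffices to bound, for every $i$, the group lasso error studied in [19].

### 5.2. Signed voter models.

Take a connected simple graph on $d\ge2$ vertices, with edge signs $s_{ij}=s_{ji}\in\{\pm1\}$. In the signed voter model, each vertex $i$ holds a sign. At rate one it chooses a uniform neighbor $j$ and adopts $s_{ij}x_j$. Negative signs on all edges give the anti-voter model. Let $A_{ij}=s_{ij}/\deg(i)$ on edges and $A_{ij}=0$ otherwise, and let $\mu$ be the smallest eigenvalue of $I-A$.

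**Corollary 5.3.** *If $\mu>0$, the continuous-time mixing time satisfies*

$$\frac{\log2}\mu\le t_{\rm mix}\le\frac{\log(2d)\,\lceil72\log(4d)\rceil}\mu .$$

For example, the anti-voter model mixes in time $O(\log^2d)$ whenever the spectrum of simple random walk on the graph is bounded away from $-1$.

## 6. Discussion.

For a fixed number of categories, the comparison between marginal and joint mixing in MTD networks is now determined up to constants, which we have not optimized. Models with $p$ lags are covered by treating the lagged values as $dp$ series.

Two questions remain open. The upper bound in terms of $\tau$ is free of $m$, but converting it to $\tau_1$ costs a factor $\lceil\log_2m\rceil$. We do not know whether that factor is needed. We also do not know whether one of the two logarithms in Corollary 5.3 can be removed.

## SM1. Proofs of Results in Section 2.

*Proof of Proposition 2.1.* Suppose the columns of an $m\times m$ matrix $\mathbf B'$ have equal sums. The difference of two columns is then $c(p-p')$, where $p,p'$ are probability vectors and $0\le c\le\delta(\mathbf B')$. Since $\frac12\|\mathbf B(p-p')\|_1\le\delta(\mathbf B)$, we get $\delta(\mathbf B\mathbf B')\le\delta(\mathbf B)\delta(\mathbf B')$.

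Block matrices with equal column sums within each block form an algebra. On this algebra, the seminorm of Section 5.1 therefore satisfies

$$\|\mathbf B\mathbf B'\|\le\|\mathbf B\|\,\|\mathbf B'\|.\tag{SM1.1}$$

Now $\Delta(h)=\|\mathbf Z^h\|$, and $\|\mathbf Z\|\le1$ because $\delta(\mathbf Z^{ij})\le\gamma_{ij}$. Hence $\Delta$ is submultiplicative and at most one.

Write $\operatorname{osc}g=\max g-\min g$. An additive function $g=\sum_jg_j(x_j)$ has $\operatorname{osc}g=\sum_j\operatorname{osc}g_j$, so $\operatorname{osc}\mathcal P^hg\le D_1(h)\operatorname{osc}g$. If $f$ is the indicator of an event involving one series, then $\mathcal P^{h'}f$ is additive by (2.2), with oscillation at most $D_1(h')$. Thus $D_1(h+h')\le D_1(h)D_1(h')$.

Changing one coordinate at a time gives $D_1(h)\le\Delta(h)$. Conversely, fix $i$, and let $o_{jl}$ be the oscillation of row $l$ of $\mathbf Z^{ij}(h)$. Then $\delta(\mathbf Z^{ij}(h))\le\frac12\sum_lo_{jl}$, while $\sum_jo_{jl}\le D_1(h)$ for each $l$ by (2.2). Hence $\Delta(h)\le\frac m2D_1(h)$.

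Finally, $\Delta(n\tau_1)\le\frac m22^{-n}\le\frac12$ for $n=\lceil\log_2m\rceil$. ∎

## SM2. Proofs of Results in Section 3.

We use three standard devices: the construction of coalescing ancestral lines from independent walks [11], Dobrushin's coordinatewise oscillations [7], and Rényi's theorem on records [17]. The use of random ranks to limit the changes of a running minimum is familiar from randomized algorithms [5]. The main new step is Lemma SM2.2, which retains cancellation along a line that may meet other lines.

### SM2.1. Ancestral walks.

An *instruction* for series $i$ is a random pair $(J,\phi)$, where $\mathbb P(J=j)=\gamma_{ij}$ and $\phi:[m]\to[m]$ is a random map. Given $J=j$, the values of $\phi$ are independent, with

$$\mathbb P(\phi(u)=l\mid J=j)=\mathbf Z^{ij}_{lu}/\gamma_{ij}.$$

We obtain the MTD chain by drawing an independent instruction for each pair $(i,t)$ and setting $x_{it}=\phi(x_{J(t-1)})$.

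A *walk* from $i$ starts at $\xi(0)=i$. At step $s$ it draws a fresh instruction $(\xi(s+1),\phi_s)$ for series $\xi(s)$. Fix $h$ and put $\Phi=\phi_0\circ\cdots\circ\phi_{h-1}$. Summing over paths gives

$$\mathbb P\big(\xi(h)=j,\ \Phi(u)=l\big)=\mathbf Z^{ij}(h)_{lu}.$$

When $\gamma_{ij}(h)>0$, let $\kappa(i,j)=\delta(\mathbf Z^{ij}(h))/\gamma_{ij}(h)$. Given $\xi(h)=j$, the distributions of $\Phi(u)$ and $\Phi(u')$ are within $\kappa(i,j)$ in total variation. Moreover,

$$\mathbb E\,\kappa(i,\xi(h))\le\Delta(h).\tag{SM2.1}$$

Now take $k$ independent walks $(\xi_a,\phi_{a,\cdot})$, $a\in[k]$, from series $i_1,\dots,i_k$ that need not be distinct. Give them distinct real *ranks* $U_1,\dots,U_k$. Let $\ell_s(a)$ be the label of smallest rank in $\{b:\xi_b(s)=\xi_a(s)\}$. Define $G_s:[m]^k\to[m]^k$ by

$$(G_sv)_a=\phi_{b,s}(v_b),\qquad b=\ell_s(a).$$

The walks continue independently after they meet. Meetings affect only the maps $G_s$.

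For a label $b$, set $b_0=b$ and $b_{s+1}=\ell_s(b_s)$. We call $b_0,b_1,\dots$ the *carriers* of $b$. Their ranks are non-increasing, and

$$(G_0\circ\cdots\circ G_{t-1}v)_b=\phi_{b_1,0}\circ\phi_{b_2,1}\circ\cdots\circ\phi_{b_t,t-1}(v_{b_t}).\tag{SM2.2}$$

### SM2.2. Useful lemmas.

The first lemma shows that this construction reproduces the chain.

**Lemma SM2.1.** *(Representation) Fix the ranks and $x\in[m]^d$, and let $v_a=x_{\xi_a(t)}$. Then $G_0\circ\cdots\circ G_{t-1}v$ has the distribution of $(x_{i_at})_{a\in[k]}$ given $x_0=x$.*

*Proof.* For $0\le s<t$, assign an instruction to the pair $(i,t-s)$ as follows. If some walk is at $i$ at step $s$, use the instruction drawn there by the walk of smallest rank. Otherwise use a fresh instruction.

Given all draws before step $s$, these $d$ instructions are independent and have their prescribed distributions. The whole array is therefore independent, and it generates the MTD chain from $x$. Downward induction on $s$ shows that $(G_s\circ\cdots\circ G_{t-1}v)_a$ is the value of series $\xi_a(s)$ at time $t-s$. Take $s=0$. ∎

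Next consider a single window of $h$ steps. Fix the ranks and condition on the endpoints $\xi_a(h)=j_a$, $a\in[k]$. Write $\mathbb P'$ and $\mathbb E'$ for this conditional law, under which the walks are still independent. Let $G=G_0\circ\cdots\circ G_{h-1}$, and define

$$Kf(v)=\mathbb E'f(Gv),\qquad q_{ba}=\mathbb P'(b_h=a),\qquad\kappa_a=\kappa(i_a,j_a),$$

$$r_a=\min\{q_{aa},\ 1-q_{aa}+\kappa_a\}.$$

For $f:[m]^k\to\mathbb R$, let $\operatorname{osc}_af$ be the largest change in $f$ caused by changing coordinate $a$ alone.

**Lemma SM2.2.** *(One window) For every $f$ and $a$,*

$$\operatorname{osc}_a(Kf)\le r_a\operatorname{osc}_af+2\sum_{b\ne a}q_{ba}\operatorname{osc}_bf .$$

*Proof.* Let $v$ and $v'$ differ only in coordinate $a$, and write $o_b=\operatorname{osc}_bf$. Define the event $E=\{a_h=a\}$ and the random set $H=\{b\ne a:b_h=a\}$. Since the ranks of carriers never increase, $E$ is the event that $\ell_s(a)=a$ for all $s<h$.

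Delete walk $a$, and apply the same construction to the remaining walks and the inputs $(v_b)_{b\ne a}$. Call the output $\tilde v$. It is the same for $v$ and $v'$, and it is independent of walk $a$. Let $g(l)$ be the value of $f$ with $l$ in coordinate $a$ and $\tilde v$ in the other coordinates. Put

$$Y=g(\Phi_a(v_a))-g(\Phi_a(v'_a)).$$

The random function $g$ has oscillation at most $o_a$ and is independent of $\Phi_a$. Hence $|Y|\le o_a$ and $|\mathbb E'Y|\le\kappa_ao_a$. Bounding $\mathbb E'[1_EY]$ both directly and as $\mathbb E'Y-\mathbb E'[1_{E^c}Y]$ gives

$$|\mathbb E'[1_EY]|\le r_ao_a.\tag{SM2.3}$$

We claim that

$$|f(Gv)-f(Gv')-1_EY|\le2\sum_{b\in H}o_b.\tag{SM2.4}$$

On $E^c$, the vectors $Gv$ and $Gv'$ agree outside $H$ by (SM2.2), so the claim holds.

On $E$, we have $(Gv)_a=\Phi_a(v_a)$, and a label that is ever carried by $a$ remains with $a$ to the end of the window. A label $b\notin H\cup\{a\}$ is therefore never carried by $a$. Deleting walk $a$ leaves its carriers unchanged, so $(Gv)_b=\tilde v_b$. It follows that

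$$|f(Gv)-g(\Phi_a(v_a))|\le\sum_{b\in H}o_b.$$

The same holds for $v'$, which proves (SM2.4). Taking expectations and using (SM2.3) completes the proof. ∎

Each change of carrier thus costs a factor of two. The last lemma shows that random ranks make such changes rare, however long the walks run.

**Lemma SM2.3.** *(Changes of carrier) Fix the walks up to step $t$, and let the ranks be independent and uniform on $[0,1]$. Let $N_b$ be the number of steps $s<t$ with $b_{s+1}\ne b_s$. Then $\mathbb E\,4^{N_b}\le k^3$.*

*Proof.* Reveal $U_b$ first. At step $s$, reveal the unseen ranks of the walks located at $\xi_{b_s}(s)$, in order of label. At the end, reveal all remaining ranks in order of label. Each label is chosen using only the walks and the ranks already seen, so the revealed sequence consists of $k$ independent uniform variables.

By induction, $b_{s+1}$ has the smallest rank revealed by the end of step $s$. Each change of carrier therefore requires a new record minimum. The events that the $j$th term is a record are independent and have probabilities $1/j$ [17]. Hence

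$$\mathbb E\,4^{N_b}\le\prod_{j=2}^k\Big(1+\frac3j\Big)=\frac{(k+1)(k+2)(k+3)}{24}\le k^3.\qquad∎$$

### SM2.3. Proof of Theorem 3.1.

Since $D_k$ is non-increasing and at most one, we may assume $t=nh$ with $n\ge1$. Let $\eta=1-\Delta(h)$. Start $k$ walks from the series in a set $S$, and give them independent uniform ranks, independent of the walks. Let $\mathcal G$ be the $\sigma$-algebra generated by the ranks and by the positions of all walks at steps $0,h,\dots,nh$.

Given $\mathcal G$, the $n$ windows are independent, and each has the law considered in Lemma SM2.2. For window $w$, let $K_w$ be the operator in that lemma. Using the quantities $r_a$ and $q_{ba}$ of that window, define a $k\times k$ matrix by

$$M_w(z)_{aa}=r_a,\qquad M_w(z)_{ba}=z\,q_{ba}\quad(b\ne a).$$

Let $f:[m]^k\to[0,1]$. By Lemma SM2.1, its expectation under $\mathcal P^t_S(x)$ equals

$$\mathbb E\big[(K_n\cdots K_1f)\big((x_{\xi_a(t)})_{a\in[k]}\big)\big].$$

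By Lemma SM2.2, the row vector of coordinate oscillations of $K_n\cdots K_1f$ is at most $\mathbf 1^TM_1(2)\cdots M_n(2)$. Therefore, for all $x,x'$,

$$\|\mathcal P^t_S(x)-\mathcal P^t_S(x')\|_{\rm TV}\le F(2),\qquad F(z):=\mathbb E\big[\mathbf 1^TM_1(z)\cdots M_n(z)\mathbf 1\big].$$

The function $F$ is a polynomial with non-negative coefficients. Since $2^j=(2^{-j})^{1/3}(4^j)^{2/3}$, Hölder's inequality gives

$$F(2)\le F(1/2)^{1/3}F(4)^{2/3}.\tag{SM2.5}$$

We bound the two factors separately.

*The first factor.* A minimum is at most any weighted average, so $r_a\le\frac34q_{aa}+\frac14(1-q_{aa}+\kappa_a)$. Row $a$ of $M_w(1/2)$ thus has sum

$$r_a+\tfrac12(1-q_{aa})\le\tfrac34+\tfrac14\kappa_a .$$

Condition on the ranks and on the positions at steps $0,h,\dots,(w-1)h$. These determine $M_1,\dots,M_{w-1}$. By (SM2.1), the conditional expectation of $M_w(1/2)\mathbf 1$ is at most $(1-\eta/4)\mathbf 1$. Applying this for $w=n,\dots,1$ gives

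$$F(1/2)\le ke^{-n\eta/4}.$$

*The second factor.* Replacing each $r_a$ by $q_{aa}$ can only increase $F(4)$. Given $\mathcal G$, the carriers of $b$ at the window boundaries form a Markov chain whose transition matrices are the matrices $q$ of the successive windows. After the replacement, row $b$ of the product therefore sums to $\mathbb E[4^{N'_b}\mid\mathcal G]$, where $N'_b$ counts the windows in which the carrier changes. Since $N'_b\le N_b$, Lemma SM2.3 gives

$$F(4)\le k^4 .$$

Substituting in (SM2.5) yields $D_k(t)\le k^3e^{-n\eta/12}$. Because $D_k(t)\le1$, we conclude that $D_k(t)\le D_k(t)^{1/3}\le ke^{-n\eta/36}$. ∎

*Proof of Corollary 3.2.* If $\tau<\infty$, Theorem 3.1 gives $D_d(n\tau)\le de^{-n/72}$. The distance to any stationary distribution is at most $D_d$, which proves ergodicity and the upper bound. Conversely, an ergodic chain has $D_1(t_{\rm mix})\le1/2$, so $\tau_1\le t_{\rm mix}<\infty$. Proposition 2.1 and the inequality $\gamma_{ps}\ge1/(2t_{\rm mix})$ give the remaining claims. ∎

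### SM2.4. Proof of Theorem 3.3.

Let $\mathcal F_k$ be the real span of the functions that depend on at most $k$ series. Lemma SM2.1 shows that $\mathcal P\mathcal F_k\subseteq\mathcal F_k$. The eigenvalues in question are therefore those of $\mathcal P$ on the quotients $\mathcal F_k/\mathcal F_{k-1}$, $k\in[d]$.

On such a quotient, let $\|f\|_*$ be the infimum of $\sum_\alpha\|f_\alpha\|_\infty$ over all representations $f\equiv\sum_\alpha f_\alpha$ in which each $f_\alpha$ depends on at most $k$ series. This is a norm, since it dominates the uniform distance to $\mathcal F_{k-1}$. To bound the operator norm of $\mathcal P^h$, it suffices to consider a function $f$ of $k$ distinct series with $\|f\|_\infty\le1$.

Start walks from these series. Let $C$ be the event that two of them meet at a step $s<h$, and let $p=\mathbb P(C)$. Define the random function

$$R(x)=f\big((\Phi_a(x_{\xi_a(h)}))_{a\in[k]}\big),$$

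which has $\|R\|_*\le1$. Lemma SM2.1 expresses $\mathcal P^hf$ as the expectation of a random function. On $C^c$, that function is $R$. On $C$, two labels share their final carrier, so it belongs to $\mathcal F_{k-1}$. Thus $\mathcal P^hf\equiv\mathbb E[1_{C^c}R]$, and

$$\|\mathcal P^hf\|_*\le\min\{1-p,\ p+\|\mathbb ER\|_*\}.\tag{SM2.6}$$

Given the endpoints, the expectation of $R$ is obtained by averaging over $\Phi_1,\dots,\Phi_k$ in turn. Averaging a function $g$ over $\Phi_a$ leaves oscillation at most $2\kappa_a\|g\|_\infty$ in coordinate $a$. Subtracting the midpoint of the range in that coordinate then leaves uniform norm at most $\kappa_a\|g\|_\infty$. The subtracted function does not depend on coordinate $a$, even after the other averages, so it vanishes in the quotient. By independence and (SM2.1),

$$\|\mathbb ER\|_*\le\mathbb E\prod_{a=1}^k\kappa_a\le\Delta(h)^k .$$

For $k\ge2$, the right side of (SM2.6) is therefore at most $(1+\Delta(h)^2)/2$. For $k=1$ we have $p=0$, and it is at most $\Delta(h)\le(1+\Delta(h)^2)/2$. The spectral radius is at most the operator norm, which proves the first claim. Taking $h=\tau$ gives $\tau(1-|\lambda|)\ge1-|\lambda|^\tau\ge3/8$. ∎

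## SM3. Proofs of Results in Section 4.

*Proof of Proposition 4.1.* Use categories $\pm1$ and fix $n\ge2$. Take series $c$, $c'$ and $y_{r,j}$, for $r\in[n]$ and $j\in[L-1]$, with the following independent updates:

- Each of $c$ and $c'$ copies $y_{r,L-1}$ for a uniformly chosen $r$.
- Each $y_{r,1}$ takes the value $c$ or $-c'$, with equal probability.
- Each $y_{r,j}$ with $j\ge2$ copies $y_{r,j-1}$.

This is an MTD model. Regarding each series as a function of the state, we have

$$\mathcal P^Lc=\mathcal P^Lc'=\mathcal P^jy_{r,j}=\frac{c-c'}2,\qquad\mathcal P(c-c')=0 .$$

Since $\Delta=D_1$ for $m=2$, this gives $\Delta(L)=1$ and $\Delta(L+1)=0$.

Let $f=cc'$. Then $\mathcal P^{L-1}f=(\frac1n\sum_ry_{r,1})^2$, and so

$$\mathcal P^Lf=\frac1n+\Big(1-\frac1n\Big)\frac{1-f}2.\tag{SM3.1}$$

Hence $\mathcal P$ has an eigenvalue with $|\lambda|^L=\frac12(1-\frac1n)$. As $n,L\to\infty$, we get $|\lambda|^{L+1}\to1/2$, which proves the second claim.

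For the first claim, take $N$ independent copies of the model with $n=2$, and let $\bar f$ be the average of $f$ over the copies. Compare an initial state with $f=1$ in every copy to one with $f=-1$ in every copy. By (SM3.1), the two means of $\bar f$ at time $jL$ differ by $2\cdot4^{-j}$. Both variances are at most $1/N$, so Chebyshev's inequality gives

$$D_d(jL)\ge1-2\cdot16^j/N .$$

This exceeds $1/2$ when $16^j\le N/5$, in which case $t_{\rm mix}>jL$. ∎

*Proof of Proposition 4.2.* Let layer $0$ be one series of independent fair signs, and let each of layers $1,\dots,n$ contain $8^n$ series. With probability $1/2$, a series in layer $j$ copies a uniform member of layer $j-1$. Otherwise it draws a fair sign. All transition probabilities are positive, and $\Delta(1)=1/2$.

In the stationary chain, let $Y_j$ be $2^j$ times the average of layer $j$ at time $j$. Then $Y_0,\dots,Y_n$ is a martingale, $Y_0$ is a fair sign, and the $j$th increment has variance at most $4^j/8^n$. Therefore $\operatorname{Cov}(Y_0,Y_j)=1$ and $\operatorname{Var}Y_j\le1+2^{1-n}$.

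It follows that $1-\rho_j^2\le2^{1-n}\le1/n$ for $j\le n$. For $j>n$, we have $(1-\rho_j^2)/j\le1/n$ trivially. Thus $\gamma_{ps}\le1/n$. Since $d=1+n8^n\le16^n$, this is at most $3/\log d$. ∎

*Proof of Proposition 4.3.* Write the category of series $i$ as $(a_i,b_i)\in\{\pm1\}^2$. Let series $3$ be drawn uniformly and independently at each time. For $i=1,2$ and $\beta>0$, let

$$p\big(x_{it}=(a',b')\mid x_{t-1}=x\big)\propto\exp(\beta a'a_ib_i+\beta b'b_3).$$

This is an mLTD model. Equivalently,

$$a_{it}=a_{i(t-1)}b_{i(t-1)}\varepsilon_{it},\qquad b_{it}=b_{3(t-1)}\varepsilon'_{it},$$

where the noise signs are independent with mean $\tanh\beta$. At time $3$,

$$(a_{i3},b_{i3})=\big(a_{i2}\,\varepsilon'_{i2}\,\varepsilon_{i3}\,b_{31},\ \varepsilon'_{i3}\,b_{32}\big).$$

The signs $b_{31}$ and $b_{32}$ are fair, and they are independent of each other, of $a_{i2}$ and of the noise. Each series is therefore uniform at time $3$ from every initial state, so $D_1(3)=0$.

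On the other hand, $f=a_1b_1a_2b_2$ satisfies $\mathcal Pf=(\tanh\beta)^4f$. Hence $D_3(t)\ge(\tanh\beta)^{4t}$, and $t_{\rm mix}\to\infty$ as $\beta\to\infty$. ∎

## SM4. Proofs of Results in Section 5.

*Proof of Proposition 5.1.* The bound exceeds one if $T<B$, so assume $T\ge B$. Theorem 3.1 gives $\operatorname{osc}\mathcal P^{jB}f\le2^{-j}$ for all $j\ge0$. Thus $g=\sum_{j\ge0}(\mathcal P^{jB}f-\mathbb E_\pi f)$ satisfies

$$\operatorname{osc}g\le2,\qquad f-\mathbb E_\pi f=g-\mathcal P^Bg.$$

For $0\le r<B$, let $S_r$ be the sum of $f(x_t)-\mathbb E_\pi f$ over the times $0\le t<T$ with $t\equiv r\pmod B$. It has at most $n=\lceil T/B\rceil\le2T/B$ terms. By telescoping, $S_r$ is within $2$ of a sum of martingale differences $g(x_{t+B})-\mathcal P^Bg(x_t)$, each with conditional range at most $2$. Hoeffding's lemma gives

$$\mathbb E\,e^{\theta(\pm S_r-2)}\le e^{n\theta^2/2},\qquad\theta>0.$$

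By convexity, the same holds for $\bar S=B^{-1}\sum_rS_r$. Hence $|\bar S|\le2+\sqrt{2n\log(2/\alpha)}$ with probability at least $1-\alpha$. On this event, the deviation of the time average is at most

$$\frac{2B}T+2\sqrt{\frac{B\log(2/\alpha)}T}\le5\sqrt{\frac{B\log(2/\alpha)}T}.\qquad∎$$

*Proof of Proposition 5.2.* We have

$$\hat{\mathbf Z}^h-\mathbf Z^h=\sum_{s=0}^{h-1}\hat{\mathbf Z}^s(\hat{\mathbf Z}-\mathbf Z)\mathbf Z^{h-1-s}.$$

By (SM1.1), $|\hat\Delta(h)-\Delta(h)|\le h\|\hat{\mathbf Z}-\mathbf Z\|\le1/8$ for $h\le2\tau$. Since $\Delta(2\tau)\le1/4$, we get $\hat\tau\le2\tau$. Then $\Delta(\hat\tau)\le3/8+1/8$, so $\tau\le\hat\tau$. ∎

*Proof of Corollary 5.3.* Let $\mathcal L$ be the generator of the signed voter model. Consider the MTD model in which each vertex independently makes a voter update with probability $\varepsilon$, and otherwise keeps its sign. Its transition operator is $I+\varepsilon\mathcal L+O(\varepsilon^2)$. It has $\Delta(h)=\|(I-\varepsilon(I-A))^h\|_\infty$, where $\|\cdot\|_\infty$ is the maximum absolute row sum.

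Fix $\theta>0$, set $\varepsilon=\theta/h$, and let $h\to\infty$ in Theorem 3.1. For the continuous-time chain, this gives

$$D_d(n\theta)\le d\exp\Big(-\frac n{36}\big(1-\|e^{-\theta(I-A)}\|_\infty\big)\Big).$$

The matrix $A$ is self-adjoint for the inner product weighted by the degrees. Each degree is at least one and their sum is at most $d^2$, so $\|e^{-\theta(I-A)}\|_\infty\le de^{-\theta\mu}$. Taking $\theta=\log(2d)/\mu$ proves the upper bound.

For the lower bound, $D_1(t)=\|e^{-t(I-A)}\|_\infty\ge e^{-\mu t}$, while $D_1(t_{\rm mix})\le1/2$. ∎
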